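\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\coneJ}{\mathbb{J}}
\newcommand{\coneK}{\mathbb{K}}
\newcommand{\coneL}{\mathbb{L}}
\newcommand{\spaceA}{\mathbb{A}}
\newcommand{\spaceV}{\mathbb{V}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}

\title{Near-linear size lower bounds for exact SDP relaxations with small blocks
under non-intersecting quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The semidefinite programming (SDP) relaxation of a quadratically constrained
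quadratic program is exact under the non-intersecting conditions studied by
Arima, Kim and Kojima (arXiv:2409.07213). For $m$ constraints, it consists of one
matrix variable and $m$ linear inequalities. We ask how far auxiliary variables
can reduce this size. For some non-intersecting families, $O(\sqrt m)$ variables
suffice, and the usual counting arguments give no lower bound beyond about
$\sqrt m$. We prove a near-linear bound. For every large $m$, there are $m$
pairwise disjoint ellipsoidal hollows in dimension $O((\log m)^{30})$ with the
following property. Every relaxation that is exact for all quadratic objectives,
and is built from linear constraints, second-order cones of any dimension and
semidefinite blocks of order at most $\beta$, has at least
$m/(\beta^5(\log m)^{O(1)})$ variables. Thus the size of the standard relaxation
is optimal up to a polylogarithmic factor among relaxations whose blocks have
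order polynomial in the dimension. For a related non-intersecting family, the
same bound holds for conic relaxations that are only required to be accurate
within a constant factor.
\end{abstract}

\section{Introduction}

Let $\Sym^n$ be the space of $n\times n$ symmetric matrices with the trace inner
product, and $\Sym^n_+$ its positive semidefinite cone. We write $\|\cdot\|$ for
the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm.
For $B\in\Sym^n$ and $\BC\subseteq\Sym^n$, let
\[
q(u,B)=\begin{pmatrix}u\\1\end{pmatrix}^{T}B\begin{pmatrix}u\\1\end{pmatrix},
\qquad
\BC_\geq=\{u\in\Real^{n-1}: q(u,B)\geq0\ (B\in\BC)\}.
\]
We consider the quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:QCQP}
\inf\{q(u,Q):u\in\BC_\geq\}
\end{equation}
and its semidefinite programming (SDP) relaxation
\begin{equation}\label{eq:SDP}
\inf\{\inprod QX: X\in\coneJ_+(\BC),\ X_{nn}=1\},
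\end{equation}
where $\coneJ_+(\BC)=\{X\in\Sym^n_+:\inprod BX\geq0\ (B\in\BC)\}$. The set
$\{u:q(u,B)<0\}$ is the \emph{hollow} of $B$.

\subsection{Exactness under non-intersecting quadratic constraints}

Arima, Kim and Kojima \cite{AKK} compare six sufficient conditions for the
exactness of \eqref{eq:SDP}. Conditions (I), (II) and (III) come from
\cite{AKK0}, \cite{AKW} and \cite{JY}, and conditions (B), (C) and (D) are their
own. They show that (B) is the weakest of the six. They also show that it makes
$\coneJ_+(\BC)$ the convex hull of its matrices of rank at most one, even if
$\BC$ is infinite. We recall two of the conditions, stating (B) for the face
$\Sym^n_+$.
\begin{description}
\item[(B)] For all $B,B'\in\BC$, either
$\{X\in\Sym^n_+:\inprod BX=0\}\subseteq\coneJ_+(\{B'\})$ or
$\coneJ_+(\{B'\})\subseteq\coneJ_+(\{B\})$.
\item[(III)] $\BC$ is finite, and for each $B\in\BC$ the function $q(\cdot,B)$ is
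not affine and has all its zeros in $\BC_\geq$.
\end{description}

\begin{theorem}[{\cite[Corollary 3]{JY}; see \cite[Theorem 1.3]{AKK}}]
\label{th:known}
Under condition (III), the optimal values of \eqref{eq:QCQP} and \eqref{eq:SDP}
coincide for every $Q\in\Sym^n$.
\end{theorem}

Disjoint ellipsoidal hollows \cite{YAB} are the basic example. Since we seek a
lower bound, we work under a stronger condition.
\begin{description}
\item[(P)] $\BC$ is finite. Each $q(\cdot,B)$ $(B\in\BC)$ is not affine and takes
both signs. For distinct $B,B'\in\BC$, the matrix $B+B'$ is positive definite.
\end{description}
Under (P), if $X\in\Sym^n_+$ and $\inprod BX\leq0$, then $\inprod{B'}X\geq0$ for
every other $B'\in\BC$. Hence (B) and (III) hold, as do the other four conditions
of \cite{AKK}.

\subsection{Relaxations with auxiliary variables}

These results put no limit on the number $m$ of constraints, but \eqref{eq:SDP}
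spends one inequality on each. Auxiliary variables can save many inequalities
\cite{GPT,Yan}, so it is natural to ask whether non-intersection also yields a
much smaller exact relaxation. For $N\geq2$, let
$\coneL^N=\{(v_0,v)\in\Real\times\Real^{N-1}:v_0\geq\|v\|\}$ be the second-order
cone.

\begin{definition}\label{def:relax}
A \emph{relaxation} of $\BC$ is a set
\[
\CC=\{X\in\Sym^n:(X,Y)\in\spaceA\ \mbox{for some }
Y\in\coneK_1\times\cdots\times\coneK_\ell\}
\]
that contains $xx^T$ whenever $x=(u,1)$ and $u\in\BC_\geq$. Here $\spaceA$ is an
affine subspace, and each $\coneK_j$ is a positive semidefinite cone (possibly
$\Sym^1_+=\Real_+$) or a second-order cone. We use the following terms.
\begin{itemize}
\item The \emph{number of variables} is $\sum_jN_j$, where $N_j=\dim\coneK_j$.
\item The \emph{block order} $\beta$ is the least integer $\geq2$ that bounds the
orders of all semidefinite factors. Second-order cones do not affect $\beta$.
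\item $\CC$ is \emph{exact} if $\inf\{\inprod QX:X\in\CC,\ X_{nn}=1\}$ equals the
value of \eqref{eq:QCQP} for every $Q\in\Sym^n$.
\end{itemize}
\end{definition}

Equations and free variables are absorbed in $\spaceA$ and are not counted. The
subspace $\spaceA$ may depend on $\BC$ in any way, but not on $Q$. The standard
relaxation $\coneJ_+(\BC)$ uses the cone $\Sym^n_+\times\Real^m_+$, so it has
$m+n(n+1)/2$ variables, $m+1$ cones and block order $n$.

There is evidence that non-intersecting families can be compressed. For $n=2$, a
slice of $\Sym^2_+$ is a disk, and the sides of an inscribed $m$-gon satisfy (B).
Kwan, Sauermann and Zhao \cite{KSZ} proved that every such polygon is a
projection of a polytope with at most $24\sqrt m$ facets. In
Section~\ref{sec:example} we find the same square-root saving in dimension
$O(\log m)$, for balls taken from \cite[Example 6.1]{AKK}.

The available lower bounds do not exclude such a saving in general. The counting
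arguments of Rothvoss \cite{Rot} and of Bri\"et, Dadush and Pokutta \cite{BDP}
compare the data with the roughly $N^2$ coefficients of a formulation in $N$
variables, so they stop at about $N=\sqrt m$. A bound $m^{1-o(1)}$ in dimension
$m^{o(1)}$ is given in \cite[Theorem 1.4]{KSZ}, but only for linear formulations
and without any non-intersection property. The bounds of \cite{Faw,SP} concern
the description of $\Sym^n_+$ itself by smaller blocks, whereas we allow
$\beta\geq n$. The bounds of \cite{KL,LRS} allow blocks of any order, but concern
constraint satisfaction problems and related polytopes.

\subsection{Summary of main results}

In the next three theorems, $n=10p$ for a sufficiently large integer $p$, and
\begin{equation}\label{eq:range}
2\leq m\leq\exp(n^{1/30}).
\end{equation}
We have not optimized the exponents.

\begin{theorem}\label{th:ellipsoids}
There is a family $\EC\subseteq\Sym^n$ of $m$ matrices that satisfies (P), whose
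hollows are ellipsoids with pairwise disjoint closures, and such that every exact
relaxation of $\EC$ with block order $\beta$ has
\[
\mbox{at least }\ \frac{m}{\beta^5n^{12}}\ \mbox{ variables}
\quad\mbox{and}\quad
\mbox{at least }\ \frac{m}{\beta^{10}n^{24}}\ \mox{ cones}.
\]
\end{theorem}

For a given large $m$ we can take $n=O((\log m)^{30})$. If $\beta=n^{O(1)}$, both
bounds are then $m/(\log m)^{O(1)}$, while \eqref{eq:SDP} is exact with
$(1+o(1))m$ variables. If $\beta=m^{o(1)}$, both are $m^{1-o(1)}$. The dimensions
of the second-order cones are unrestricted.

For a related family, a smaller relaxation does not even approximate the optimal
value. We state this for the homogeneous QCQP of \cite{AKK},
\begin{equation}\label{eq:hom}
\inf\{x^TQx: x^TBx\geq0\ (B\in\BC),\ x^THx=1\}.
\end{equation}

\begin{theorem}\label{th:gap}
There are a family $\BC\subseteq\Sym^n$ of $m$ matrices satisfying (P), and
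matrices $H,Q_1,\ldots,Q_m\in\Sym^n_+$, with the following properties.
\begin{description}
\item[(i)] For every $t$, problem \eqref{eq:hom} with $Q=Q_t$ has optimal value
$1$.
\item[(ii)] If a relaxation $\CC$ of $\BC$ is a cone and has $N$ variables and
block order $\beta$, then
\[
\inf\{\inprod{Q_t}X:X\in\CC,\ \inprod HX=1\}\leq 1/n
\]
for all but at most $\beta^5n^{12}N$ indices $t$.
\end{description}
\end{theorem}

Both theorems come from one construction. Write
$x=(y,z)\in\Real^{9p}\times\Real^p$, so that $x_n=z_p$. For a $9p\times p$ matrix
$A$, define $B(A),X(A)\in\Sym^n$ by
\[
x^TB(A)x=\|y-Az\|^2-\|z\|^2,\qquad
X(A)=\begin{pmatrix}AA^T&A\\A^T&I\end{pmatrix}.
\]
The constraint $B(A)$ removes a cone around the subspace $y=Az$. The matrix
$X(A)$ is supported on that subspace and violates the constraint.

\begin{theorem}\label{th:core}
There are matrices $A_1,\ldots,A_m$ with the following properties.
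\begin{description}
\item[(i)] $\|A_t\|_{\rm op}\leq5$ for all $t$, and $B(A_s)+B(A_t)$ is positive
definite for $s\neq t$.
\item[(ii)] Let $\CC$ be any relaxation of $\{B(A_1),\ldots,B(A_m)\}$, and put
$\omega=\beta^5n^{12}$. For all but at most
$\omega\sum_{j=1}^\ell\min\{N_j,\omega\}$ indices $t$, there is an $X\in\CC$ with
$X_{nn}=1$ and $\|X-X(A_t)\|\leq1/n$.
\end{description}
\end{theorem}

We choose the $A_t$ at random and regard the auxiliary variables as functions of
a feasible point $x$. Their average over a new random subspace is, with very high
probability, close to the average of their low-degree parts. For a single cone,
the low-degree part has few coefficients, so it can be tailored to only a few of
the $A_t$. We can therefore count one cone at a time, instead of counting whole
formulations. This is what removes the square root.

Several ingredients are borrowed. Hypercontractivity was used to control averages
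over random subspaces by Klartag and Regev \cite{KR}, and to bound the size of
lifts in \cite{Faw,SP}. Truncating a planted distribution to low degree is the
pseudo-calibration of \cite{BHKKMP}; see also \cite{CLRS,LRS}. Normalizing and
discretizing a formulation follows \cite{BDP,Rot}. To our knowledge, the
cone-by-cone count and its use for non-intersecting constraints are new.

\subsection{Outline of the paper}

Section~\ref{sec:example} gives a family that can be compressed.
Section~\ref{sec:core} proves Theorem~\ref{th:core}, and
Section~\ref{sec:consequences} derives Theorems~\ref{th:ellipsoids}
and~\ref{th:gap} from it. Section~\ref{sec:conclusion} states what remains open.

\section{An example with a square-root saving, in contrast to
Theorem~\ref{th:ellipsoids}}\label{sec:example}

Let $k=n-1$, $T\subseteq\{0,1\}^k$ and $0<r\leq1/2$. Let $\BC=\{B_t:t\in T\}$,
where $q(u,B_t)=\|u-t\|^2-r^2$. Condition (III) holds. We construct an exact
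relaxation over $\Sym^n_+\times\Real^L_+$ with
\[
L=1+2k+2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}.
\]
For every $T$ with $m=|T|\geq2^{k-1}$, this relaxation has $O(\sqrt m)$
variables. We split the coordinates into two halves, as Hrube\v{s} and
Talebanfard \cite{HT} do to separate subsets of the cube. The symbol $[\,\cdot\,]$
denotes the $0$--$1$ value of a statement.

For $u\in\BC_\geq$, let $a$ be a nearest point of $\{0,1\}^k$, and put
\[
\delta=\max\{0,r^2-\|u-a\|^2\},\qquad \delta'=\max\{0,\|u-a\|^2-r^2\}.
\]
Since $\|u-t\|^2=\|u-a\|^2+\sum_i|1-2u_i|\,[a_i\neq t_i]$, we have
\begin{equation}\label{eq:cube}
q(u,B_t)=\delta'+\sum_{i=1}^k(|1-2u_i|-\delta)[a_i\neq t_i]
+\delta(\|a-t\|^2-1).
\end{equation}
Suppose $\delta>0$. Then $a\notin T$ because $u$ is feasible. Also
$\xi_i=|u_i-a_i|<1/2$, so $\delta\leq1/4-\xi_i^2\leq1-2\xi_i\leq|1-2u_i|$. Split
$a=(a',a'')$ and $t=(t',t'')$ into halves, and let $\theta=[(a',t'')\in T]$. Then
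\[
\|a-t\|^2-1=(\|a'-t'\|^2-1+\theta)+(\|a''-t''\|^2-\theta).
\]
Both terms are nonnegative, since $a'=t'$ forces $\theta=1$ and $a''=t''$ forces
$\theta=0$. The first depends on $u$ only through $a'$, and the second depends on
$t$ only through $t''$.

Using $[a_i\neq t_i]=a_i(1-t_i)+(1-a_i)t_i$ in \eqref{eq:cube}, we obtain
$q(u,B_t)=c_t^Tg(u)$ with $c_t,g(u)\in\Real^L_+$ for all $t\in T$ and
$u\in\BC_\geq$. Hence
\[
\{X\in\Sym^n_+:\inprod{B_t}X=c_t^Tg\ (t\in T)\ \mbox{for some }g\in\Real^L_+\}
\]
is a relaxation contained in $\coneJ_+(\BC)$. It is exact by
Theorem~\ref{th:known}.

\section{On Theorem~\ref{th:core}}\label{sec:core}

\subsection{A random non-intersecting family}

All estimates are for sufficiently large $n$, uniformly in the other data. Put
\[
\kappa=\lceil n^{1/26}\rceil,\qquad M=2^\kappa,\qquad \epsilon=n^{-2}.
\]
For an integer $\beta\in[2,m]$, let $d$ be the least integer such that
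$n^{d/5}\geq\beta n^2$. By \eqref{eq:range},
\begin{equation}\label{eq:sizes}
2\leq d\leq2\kappa,\qquad n^d\leq\beta^5n^{11},\qquad
\max\{n,m,n^d\}\leq M^{1/100}.
\end{equation}

Let $\Sigma=\Real^{9p}\times\{-1,1\}^p$. Let $\mu$ be the law of $x=(y,z)$, where
$y$ is standard Gaussian, $z$ is uniform, and the two are independent. Thus
$\Ex_\mu[xx^T]=I$, and $x_n^2=1$ on $\Sigma$. Let $A,A_1,\ldots,A_m$ be
independent $9p\times p$ matrices with independent Gaussian entries of mean $0$
and variance $1/p$. We call $x\in\Sigma$ \emph{feasible} if $x^TB(A_t)x\geq0$ for
all $t$.

\begin{lemma}\label{lem:family}
Assertion (i) of Theorem~\ref{th:core} holds with probability $1-o(1)$. For every
choice of $A_1,\ldots,A_m$, the feasible points have $\mu$-measure at least
$1-1/(2M)$.
\end{lemma}

\begin{proof}
For $a\geq b$, the singular values of an $a\times b$ standard Gaussian matrix lie
in $[\sqrt a-\sqrt b-\tau,\sqrt a+\sqrt b+\tau]$ with probability at least
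$1-2\exp(-\tau^2/2)$ \cite[Theorem II.13]{DS}. Take $\tau=\sqrt p/2$. With
probability at least $1-2m^2\exp(-p/8)$, all singular values of the matrices
$A_t$ and $(A_s-A_t)/\sqrt2$ $(s\neq t)$ then lie in $[3/2,9/2]$. In that case,
\[
x^T(B(A_s)+B(A_t))x
=2\big\|y-\tfrac12(A_s+A_t)z\big\|^2+\tfrac12\|(A_s-A_t)z\|^2-2\|z\|^2.
\]
The last two terms sum to at least $\|z\|^2/4$, so this form is positive
definite.

For fixed $z$ and $A_t$, we have $\Ex_y\exp(-\|y-A_tz\|^2/2)\leq2^{-9p/2}$. Hence
$\|y-A_tz\|^2<p$ has probability at most $\exp(p/2)2^{-9p/2}\leq\exp(-2p)$.
Finally, $m\exp(-2p)\leq1/(2M)$.
\end{proof}

\subsection{Averages over a random subspace}

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\Real^{9p}$, and let
$z^S=\prod_{i\in S}z_i$. The functions $\chi=h_\alpha(y)z^S$ form an orthonormal
basis of $L^2(\mu)$, and we set $\deg\chi=|\alpha|+|S|$.

For a function $F$ with values in a Euclidean space, write
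$\|F\|_a=(\Ex\|F\|^a)^{1/a}$. For $F$ in $L^2(\mu)$, let $F^{=k}$ and $F^{\leq k}$
be its components of degree $k$ and of degree at most $k$, and let
$F^{>k}=F-F^{\leq k}$. We use the hypercontractive inequality
\cite[Theorem 9.21 and Section 11.1]{OD}: a polynomial $f$ of degree at most $k$
in independent Gaussian variables and uniform signs satisfies
\begin{equation}\label{eq:hyper}
\|f\|_\kappa\leq\kappa^{k/2}\|f\|_2.
\end{equation}
The same bound holds for vector-valued $f$, by the triangle inequality in
$L^{\kappa/2}$ applied to $\sum_if_i^2$.

Define
\[
(RF)(A)=2^{-p}\sum_{z\in\{-1,1\}^p}F(Az,z).
\]
For each $z$, the vector $Az$ is standard Gaussian. By Jensen's inequality,
$\|RF\|_2\leq\|F\|_2$, where norms of $RF$ refer to the law of $A$.

\begin{lemma}\label{lem:singular}
The functions $R\chi$ are pairwise orthogonal. If $\deg\chi=k\geq1$, then
$\|R\chi\|_2\leq(k/p)^{k/4}$. If $k>2\kappa$, then $\|R\chi\|_2\leq M^{-3}$.
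\end{lemma}

\begin{proof}
The pairs $((Az)_i,(Az')_i)$ are independent, and each has correlation
$\rho=z^Tz'/p$. Hence $\Ex_A[h_\alpha(Az)h_{\alpha'}(Az')]$ equals
$\rho^{|\alpha|}$ if $\alpha=\alpha'$, and $0$ otherwise \cite[Section 11.2]{OD}.
For independent uniform $z$ and $z'$, the vector $w$ with $w_i=z_iz_i'$ is
uniform and independent of $z$, and $\rho=p^{-1}\sum_iw_i$. It follows that the
$R\chi$ are orthogonal, and that for $\chi=h_\alpha(y)z^S$,
\[
\|R\chi\|_2^2=\Ex_w[w^S\rho^j],\qquad j=|\alpha|.
\]

This expectation is $p^{-j}$ times the number of sequences in $\{1,\ldots,p\}^j$
in which exactly the elements of $S$ occur an odd number of times. It vanishes
unless $j=|S|+2r$ for an integer $r\geq0$. Each such sequence is obtained by
choosing one position for each element of $S$, pairing the other $2r$ positions,
and giving a value to each pair. So there are at most $j^{|S|}j^rp^r$ sequences.
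Since $|S|+r=j-r=k/2$, we obtain $\|R\chi\|_2^2\leq(j/p)^{k/2}\leq(k/p)^{k/2}$.

If $k>2\kappa$ and $R\chi\neq0$, then $j\geq k/2>\kappa$. As $|\rho|\leq1$,
inequality \eqref{eq:hyper} gives
\[
\|R\chi\|_2^2\leq\Ex|\rho|^\kappa\leq(\kappa/p)^{\kappa/2}\leq2^{-6\kappa}.
\qedhere
\]
\end{proof}

The next bound does not depend on the dimension of the target space.

\begin{lemma}\label{lem:tail}
Let $F$ be a Borel function from $\Sigma$ to a Euclidean space, with
$\|F\|_1\leq\beta$ and $\|F(x)\|\leq\beta M$ for all $x$. Then
\[
\Pr_A\big\{\|(RF^{>d})(A)\|>\epsilon/4\big\}\leq2/M.
\]
\end{lemma}

\begin{proof}
Let $\kappa'=\kappa/(\kappa-1)$. The assumptions give
$\|F\|_{\kappa'}\leq\beta M^{1/\kappa}=2\beta$. By H\"older's inequality and
\eqref{eq:hyper},
\[
\|F^{=k}\|_2^2=\Ex_\mu\inprod{F^{=k}}F
\leq\|F^{=k}\|_\kappa\|F\|_{\kappa'}
\leq2\beta\kappa^{k/2}\|F^{=k}\|_2.
\]
Thus $\|F^{=k}\|_2\leq2\beta\kappa^{k/2}$. The function $RF^{=k}$ is a polynomial
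of degree at most $k$ in $A$. For $1\leq k\leq2\kappa$, inequality
\eqref{eq:hyper} and Lemma~\ref{lem:singular} therefore give
\[
\|RF^{=k}\|_\kappa\leq2\beta\kappa^k(k/p)^{k/4}
\leq2\beta(20\kappa^5/n)^{k/4}\leq2\beta n^{-k/5}.
\]
The last step uses $5/26<1/5$. By the choice of $d$,
\[
\Big\|\sum_{d<k\leq2\kappa}RF^{=k}\Big\|_\kappa
\leq4\beta n^{-(d+1)/5}\leq4\epsilon n^{-1/5}\leq\epsilon/16.
\]
By Markov's inequality, the norm of this sum exceeds $\epsilon/8$ with
probability at most $2^{-\kappa}=1/M$.

For the remaining degrees, Lemma~\ref{lem:singular} gives
$\|RF^{>2\kappa}\|_2\leq M^{-3}\|F\|_2\leq\beta M^{-2}$. Hence
$\|(RF^{>2\kappa})(A)\|>\epsilon/8$ has probability at most
$64n^4\beta^2M^{-4}\leq1/M$.
\end{proof}

\subsection{Counting for a single cone}

Give $\coneK=\Sym^k_+$ the center $e=I$, and give $\coneK=\coneL^N$ the center
$e=(\sqrt2,0)$. In both cases,
\begin{equation}\label{eq:center}
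e+v\in\coneK\ \mbox{ if }\|v\|\leq1,\qquad
\|v\|\leq\inprod ev\ \mbox{ if }v\in\coneK.
\end{equation}
Moreover, $\inprod ee$ equals $k$ in the first case and $2$ in the second.

For a given $\beta$, let $W$ be the number of basis functions of degree at most
$d$. Then $W\leq\binom{n+d}d\leq n^d$. Put
\[
\phi(A)=\big((R\chi)(A)\big)_{\deg\chi\leq d}\in\Real^W.
\]
Let $\coneK$ be one of the cones above, and $\spaceV$ its linear span. We call a
linear map $P:\Real^W\to\spaceV$ \emph{admissible} if
\[
\|P\|\leq M^2\quad\mbox{and}\quad
\Pr_A\{P\phi(A)+(\epsilon/4)e\notin\coneK\}\leq2/M.
\]
This notion does not depend on $A_1,\ldots,A_m$.

\begin{lemma}\label{lem:count}
With probability $1-o(1)$, the matrices $A_1,\ldots,A_m$ satisfy the following
for every integer $\beta\in[2,m]$.
\begin{description}
\item[(i)] $\|\phi(A_t)\|\leq M^{1/8}$ for all $t$.
\item[(ii)] Let $\coneK$ be a positive semidefinite cone of order at most $\beta$
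or a second-order cone, and let $N=\dim\coneK$. For every admissible $P$, at most
$8W\min\{N,W+1\}$ indices $t$ satisfy $P\phi(A_t)+\epsilon e\notin\coneK$ if
$\coneK$ is a second-order cone, and at most $8WN$ do so otherwise.
\end{description}
\end{lemma}

\begin{proof}
Since $\Ex\|\phi(A)\|^2\leq W$, Markov's inequality and \eqref{eq:sizes} show
that (i) fails for some $\beta$ with probability at most $M^{3/100-1/4}$.

For (ii), first let $\coneK=\coneL^N$ with $N>W+1$. An orthogonal map fixing $e$
moves the range of $P$ into the span of the first $W+1$ coordinates. This map
preserves $\coneL^N$, and it turns $P$ into an admissible map for
$\coneL^{W+1}$. So only second-order cones with $N\leq W+1$ need to be considered.
By \eqref{eq:sizes}, at most $2M^{1/50}$ pairs $(\beta,\coneK)$ remain.

Fix one pair. Let $\mathcal N$ be a maximal set of admissible maps with mutual
distances at least $1/M$. Comparing volumes in dimension $NW$ gives
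$|\mathcal N|\leq(3M^3)^{NW}$. For a fixed $P'\in\mathcal N$, the events
\begin{equation}\label{eq:bad}
P'\phi(A_t)+(\epsilon/4)e\notin\coneK\qquad(t=1,\ldots,m)
\end{equation}
are independent. The probability that at least $8NW$ of them occur is at most
$(2m/M)^{8NW}\leq M^{-4NW}$. The probability that this happens for some
$P'\in\mathcal N$ is therefore at most $(3/M)^{NW}\leq3/M$. Summed over all
pairs $(\beta,\coneK)$, it is $o(1)$.

Assume that none of these failures occurs. Given an admissible $P$, take
$P'\in\mathcal N$ with $\|P-P'\|\leq1/M$. By (i),
$\|(P-P')\phi(A_t)\|\leq M^{-7/8}\leq3\epsilon/4$. By \eqref{eq:center}, we have
$P\phi(A_t)+\epsilon e\in\coneK$ for every $t$ for which \eqref{eq:bad} does not
occur.
\end{proof}

\subsection{Proof of Theorem~\ref{th:core}}

Fix $A_1,\ldots,A_m$ for which the conclusions of Lemmas~\ref{lem:family}
and~\ref{lem:count} hold. It remains to prove (ii). Let $\CC$ be a relaxation as
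in Definition~\ref{def:relax}. We may assume $\beta\leq m$ and $\ell\leq m$, since
otherwise the stated bound exceeds $m$.

\subsubsection{Normalizing the auxiliary variables}

Every feasible $x\in\Sigma$ has $x_n=\pm1$, so $xx^T\in\CC$. Let
$G(x)=(G_1(x),\ldots,G_\ell(x))$ be the element of least norm in
$\coneK_1\times\cdots\times\coneK_\ell$ with $(xx^T,G(x))\in\spaceA$. The function
$G$ is semialgebraic, hence Borel. By Lemma~\ref{lem:family}, there is a Borel set
$\Omega_0$ of feasible points, with $\mu(\Omega_0)\geq1-1/M$, on which $x$ and
$G(x)$ are bounded. Redefine $G$ to be $0$ on $\Sigma\setminus\Omega_0$.

Consider the smallest face of $\coneK_j$ containing $\Ex_\mu G_j$. This face is
exposed, so it contains $G_j(x)$ for almost all $x$. After removing a null set
from $\Omega_0$ and setting $G=0$ there, it contains $G_j(x)$ for all $x$. If the
face is $\{0\}$, we ignore this factor. Otherwise, the face is linearly isomorphic
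to a second-order cone or to a positive semidefinite cone of order at most
$\beta$, and its dimension is at most $N_j$. The automorphisms of these cones act
transitively on their interiors. After replacing $\coneK_j$ by the face and
changing coordinates linearly, we may thus assume
\[
\Ex_\mu G_j=e_j,
\]
where $e_j$ is the center of $\coneK_j$. By \eqref{eq:center},
$\|G_j\|_1\leq\inprod{e_j}{e_j}\leq\beta$.

Let $\Omega$ be the set of $x\in\Omega_0$ with $\|G_j(x)\|\leq\beta M$ for all
$j$. By Markov's inequality,
\begin{equation}\label{eq:Omega}
\mu(\Sigma\setminus\Omega)\leq(m+1)/M.
\end{equation}

\subsubsection{The exceptional indices}

Put $F_j=1_\Omega G_j$. Let $P_j$ be the linear map with columns
$\Ex_\mu[\chi F_j]$ $(\deg\chi\leq d)$. By Bessel's inequality,
$\|P_j\|\leq\|F_j\|_2\leq\beta M\leq M^2$. Also,
\[
P_j\phi(A)=(RF_j^{\leq d})(A)=(RF_j)(A)-(RF_j^{>d})(A).
\]
The vector $(RF_j)(A)$ lies in $\coneK_j$, since it is an average of elements of
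$\coneK_j$. Lemma~\ref{lem:tail} and \eqref{eq:center} now show that $P_j$ is
admissible.

By \eqref{eq:sizes}, both $8W$ and $W+1$ are at most $\omega$. Every semidefinite
factor has dimension at most $\beta^2\leq\omega$. Hence, by
Lemma~\ref{lem:count}~(ii), all but at most $\omega\sum_j\min\{N_j,\omega\}$
indices $t$ satisfy
\begin{equation}\label{eq:good}
P_j\phi(A_t)+\epsilon e_j\in\coneK_j\qquad\mbox{for every }j.
\end{equation}

\subsubsection{A point of the relaxation close to $X(A_t)$}

Fix $t$ satisfying \eqref{eq:good}, and define
\[
D=\sum_{\deg\chi\leq d}(R\chi)(A_t)\,\chi,\qquad
\psi=1_\Omega D+\epsilon1_{\Omega_0},\qquad
Z=\Ex_\mu[\psi\,xx^T],\qquad Y=\Ex_\mu[\psi\,G].
\]
The $j$th component of $Y$ is $P_j\phi(A_t)+\epsilon e_j$. Thus
$Y\in\coneK_1\times\cdots\times\coneK_\ell$.

The entries of $xx^T$ have degree at most $2\leq d$, so
\[
\Ex_\mu[D\,xx^T]=\big(R(xx^T)\big)(A_t)=X(A_t).
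\]
By Lemma~\ref{lem:count}~(i), $\|D\|_2=\|\phi(A_t)\|\leq M^{1/8}$. Since
$\Ex x_i^8\leq105$, the function $\|x\|^2$ has $L^4$ norm at most $4n$.
H\"older's inequality, \eqref{eq:Omega} and \eqref{eq:sizes} give
\[
\big\|\Ex_\mu[1_{\Sigma\setminus\Omega}D\,xx^T]\big\|
\leq M^{1/8}\cdot4n\cdot\big((m+1)/M\big)^{1/4}\leq\epsilon.
\]
The matrix $\Ex_\mu[1_{\Omega_0}xx^T]$ lies between $0$ and $I$ in the
semidefinite order. Consequently,
\[
\|Z-X(A_t)\|\leq2\epsilon\sqrt n,\qquad |Z_{nn}-1|\leq2\epsilon.
\]

Put $X=Z/Z_{nn}$. Since $x_n^2=1$, we have $Z_{nn}=\Ex_\mu\psi$. So
$(X,Y/Z_{nn})$ is the integral of $(xx^T,G(x))$ against a signed measure on
$\Omega_0$ of total mass $1$. It therefore lies in the affine subspace $\spaceA$.
As $Z_{nn}>0$, it follows that $X\in\CC$ and $X_{nn}=1$. Finally,
$\|X(A_t)\|_{\rm op}=1+\|A_t\|_{\rm op}^2\leq26$, so
\[
\|X-X(A_t)\|\leq\frac{2\epsilon\sqrt n+2\epsilon\cdot26\sqrt n}{1-2\epsilon}
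\leq\frac1n.
\]
This completes the proof. \qed

\section{On Theorems~\ref{th:ellipsoids} and~\ref{th:gap}}
\label{sec:consequences}

Take $A_1,\ldots,A_m$ from Theorem~\ref{th:core}. Let $B_t=B(A_t)$ and
$\BC=\{B_1,\ldots,B_m\}$. Each $q(\cdot,B_t)$ is not affine, is negative when
$y=A_tz$, and is positive when $\|y\|$ is large. Hence $\BC$ satisfies (P).

\subsection{Proof of Theorem~\ref{th:ellipsoids}}

Define $\EC=\{E_1,\ldots,E_m\}$ by
\[
x^TE_tx=\|y-A_tz\|^2+\frac{\|z\|^2}{2p}-z_p^2.
\]
On the hyperplane $z_p=1$, this function is strictly convex and has minimum
$1/(2p)-1<0$. So the hollow of $E_t$ is a nonempty open ellipsoid. Since
$E_t-B_t\in\Sym^n_+$, the matrix $E_s+E_t$ is positive definite for $s\neq t$.
Thus $\EC$ satisfies (P), and the closed ellipsoids are pairwise disjoint.
Moreover $\BC_\geq\subseteq\EC_\geq$, so every relaxation of $\EC$ is a relaxation
of $\BC$.

Let $\CC$ be an exact relaxation of $\EC$. Exactness for $Q=E_t$ implies that
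$\inprod{E_t}X\geq0$ for all $X\in\CC$ with $X_{nn}=1$. On the other hand,
$\inprod{E_t}{X(A_t)}=-1/2$ and $\|E_t\|\leq27\sqrt n$. Every $X$ with
$\|X-X(A_t)\|\leq1/n$ therefore satisfies
\[
\inprod{E_t}X\leq-\frac12+\frac{27}{\sqrt n}<0.
\]
So all $m$ indices are exceptional in Theorem~\ref{th:core}~(ii), and
\[
m\leq\omega\sum_{j=1}^\ell\min\{N_j,\omega\}
\leq\min\Big\{\omega\sum_{j=1}^\ell N_j,\ \omega^2\ell\Big\}.
\]
With $\omega=\beta^5n^{12}$, these are the two claimed bounds. \qed

\subsection{Proof of Theorem~\ref{th:gap}}

Define $H$ and $Q_t$ by $x^THx=\|z\|^2$ and $x^TQ_tx=\|y-A_tz\|^2$, so that
$B_t=Q_t-H$.

(i) The constraint $B_t$ shows that the optimal value is at least $1$. Take $x$
with $\|z\|=\|y-A_tz\|=1$. Then $x^TB_tx=0$, so $x^TB_sx\geq0$ for all $s$ by (P).
Thus $x$ is feasible and attains the value $1$.

(ii) We have $\inprod{Q_t}{X(A_t)}=0$ and $\inprod H{X(A_t)}=p$, while
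$\|Q_t\|\leq26\sqrt n$ and $\|H\|=\sqrt p$. For all but at most $\beta^5n^{12}N$
indices $t$, Theorem~\ref{th:core}~(ii) therefore gives an $X\in\CC$ with
\[
\inprod{Q_t}X\leq26/\sqrt n,\qquad\inprod HX\geq p-1.
\]
Since $\CC$ is a cone, it contains $X/\inprod HX$. The objective value of this
matrix is at most $26/((p-1)\sqrt n)\leq1/n$. \qed

\section{Concluding remarks}\label{sec:conclusion}

We have shown that non-intersection, which guarantees exactness, does not
guarantee an exact relaxation with small blocks that is much smaller than the
standard one. Our families satisfy all six conditions compared in \cite{AKK}. So
the conclusion applies to each of them, and to any weaker sufficient condition
found later. Section~\ref{sec:example} shows that the conclusion fails for some
natural non-intersecting families.

The bounds concern a single relaxation that serves all objectives, or at least
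the $m$ objectives used in Section~\ref{sec:consequences}. They do not apply to a
relaxation chosen after the objective is known.

Two questions remain open. First, the bound on the number of variables falls
below $\sqrt m$ once $\beta\geq m^{1/10}$. We do not know whether $m^{1-o(1)}$
variables are needed when the block order is unrestricted. Second, our dimension
grows with $m$. We do not know whether, for fixed $n$, every family of $m$
constraints satisfying (P) has an exact relaxation with $m^{1/2+o(1)}$ variables.

\begin{thebibliography}{99}

\bibitem{AKW} C.~J. Argue, F.~K{\i}l{\i}n\c{c}-Karzan and A.~L. Wang.
Necessary and sufficient conditions for rank-one-generated cones.
\emph{Math. Oper. Res.}, 48:100--126, 2023.

\bibitem{AKK0} N.~Arima, S.~Kim and M.~Kojima.
Further development in convex conic reformulation of geometric nonconvex conic
optimization problems. \emph{SIAM J. Optim.}, 34:3194--3211, 2024.

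\bibitem{AKK} N.~Arima, S.~Kim and M.~Kojima.
Exact SDP relaxations for a class of quadratic programs with finite and infinite
quadratic constraints. arXiv:2409.07213, 2024.

\bibitem{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra and
A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique
problem. \emph{SIAM J. Comput.}, 48:687--735, 2019.

\bibitem{BDP} J.~Bri\"et, D.~Dadush and S.~Pokutta.
On the existence of 0/1 polytopes with high semidefinite extension complexity.
\emph{Math. Program.}, 153:179--199, 2015.

\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra and D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
\emph{J. ACM}, 63(4), 2016.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the
Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

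\bibitem{Faw} H.~Fawzi.
On polyhedral approximations of the positive semidefinite cone.
\emph{Math. Oper. Res.}, 46:1479--1489, 2021.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
\emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{HT} P.~Hrube\v{s} and N.~Talebanfard.
On the extension complexity of polytopes separating subsets of the Boolean cube.
\emph{Discrete Comput. Geom.}, 70, 2023.

\bibitem{JY} A.~Joyce and B.~Yang.
Convex hull results on quadratic programs with non-intersecting constraints.
\emph{Math. Program.}, 205:539--558, 2024.

\bibitem{KR} B.~Klartag and O.~Regev.
Quantum one-way communication can be exponentially stronger than classical
communication. In \emph{Proc. 43rd ACM STOC}, pages 31--40, 2011.

\bibitem{KL} P.~K. Kothari and A.~D. Lin.
Exponential lower bounds on semidefinite programming relaxations for CSPs.
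arXiv:2612.02300, 2026.

\bibitem{KSZ} M.~Kwan, L.~Sauermann and Y.~Zhao.
Extension complexity of low-dimensional polytopes.
\emph{Trans. Amer. Math. Soc.}, 375:4209--4250, 2022.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer.
Lower bounds on the size of semidefinite programming relaxations.
In \emph{Proc. 47th ACM STOC}, pages 567--576, 2015.

\bibitem{OD} R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Rot} T.~Rothvoss.
Some 0/1 polytopes need exponential size extended formulations.
\emph{Math. Program.}, 142:255--268, 2013.

\bibitem{SP} D.~Song and P.~A. Parrilo.
On approximations of the PSD cone by a polynomial number of smaller-sized PSD
cones. \emph{Math. Program.}, 198:733--785, 2023.

\bibitem{YAB} B.~Yang, K.~Anstreicher and S.~Burer.
Quadratic programs with hollows. \emph{Math. Program.}, 170:541--553, 2018.

\bibitem{Yan} M.~Yannakakis.
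Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.}, 43:441--466, 1991.

\end{thebibliography}
\end{document}
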